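# Chaos in k-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the optimal $k$-means clustering of a sample can change when a few sample points are redrawn. Existing theory suggests that it changes very little: even when the data distribution has several optimal clusterings, the choice among them should be made by Gaussian fluctuations that a few points cannot affect. We show that this picture can fail completely. We construct a fixed light-tailed distribution on Hilbert space on which, at every large sample size, redrawing a *constant* number of points gives an almost independent 2-means clustering. The resulting instability is arbitrarily close to the largest possible value. On $n$ points the same behavior can last up to sample size $2^{\Theta(n)}$, even when the optimum is unique, and it cannot last longer. For exponentially long, the usual two-sample instability can also depend on the parity of the sample size. Hence the Gaussian analysis of Ben-David, Pál and Simon cannot in general predict stability at subexponential sample sizes.

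## 1 Introduction

A clustering comes without ground truth, so users often judge it by whether it survives a change of the data. They cluster two samples, independent or overlapping, and compare the results [3, 15]. To interpret such a test, one has to know what makes the output of a clustering algorithm move.

For exact risk minimization there is an accepted explanation. A unique optimal clustering implies stability, while optima that are exchanged by a symmetry imply instability [2, 12]. Ben-David, Pál and Simon [1] removed the symmetry assumption for $k$-means on finite supports. In their proof the sample frequencies form an approximately Gaussian vector, and the direction of this vector selects one of the optima. Shamir and Tishby [14] used a central limit theorem to describe the small fluctuations around a unique optimum. The main question left open in [1] is whether analysis of this kind can predict stability at finite sample sizes.

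The Gaussian explanation makes a definite prediction. Fluctuations in a sample of size $m$ involve about $\sqrt m$ points, so changing far fewer points should be harmless, whether or not the optimum is unique. Rakhlin and Caponnetto [13], see also [8], confirmed this for the *loss function* $x\mapsto\min_i\|x-c_i\|^2$ of bounded Euclidean distributions. They also confirmed it for the centers, under a lower bound on the density. Their results leave open whether the *partition* is always stable under small changes.

We show that it is not. For one fixed distribution, and for all large $m$, redrawing a constant number of points is as destructive as drawing a new sample. The optimal clustering is determined by the residues of the sample counts modulo a fixed integer, which no Gaussian approximation records. Only $O(\log m)$ support points are needed, and this order is optimal. A variant of the construction makes the instability of [1] rise and fall with the parity of $m$.

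A simple example shows where the arithmetic comes from. Let $P$ be uniform on $\pm e_1,\dots,\pm e_d$. Every sign vector $z$ gives an optimal 2-means clustering, with clusters $\{z_pe_p\}_p$ and $\{-z_pe_p\}_p$. All these clusterings have the same loss function. This is the case of a vanishing gradient, which [1, Lemma 10] handles with the Hessian.

Now take a sample containing every point, and let $\delta_p$ be the count of $e_p$ minus the count of $-e_p$. If all the pairs $\{\pm e_p\}$ have equal total counts, the empirical risk of $z$ is an increasing function of $|\sum_pz_p\delta_p|$. Thus 2-means is solving an instance of *number partitioning*. In a real sample the totals fluctuate, and this blurs the objective more and more as $d$ grows. Our construction keeps the blur bounded while using infinitely many pairs.

Random number partitioning is known to have exponentially accurate solutions [7, 11] and a fragile solution space [10]. We borrow an argument of Lueker [11] from that literature. Sensitivity to redrawing a small part of the input is called noise sensitivity or chaos [4, 9]. The effect found here differs from the failures of $k$-means under infinite variance [6], where an outlier captures a center. Our distribution has all exponential moments, and its optimal clusters have almost equal sizes.

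Section 2 fixes the notation, and Section 3 states the results, of which Theorem 2 is the main one. Section 4 gives the construction and the plan of the proof. Section 5 contains the proofs.

## 2 Definitions

Let $P$ be a probability distribution with finite variance on a countable subset $X$ of a Hilbert space. This is the setting of functional and kernel $k$-means [5]; a finite $X$ lies in a Euclidean space. A *sample* $S$ is a multiset of $m$ independent draws from $P$, and $\hat S$ is its empirical distribution.

A *$k$-clustering* $\mathcal C$ is a partition of $X$ into at most $k$ classes. Its risk is
$$R(P,\mathcal C)=\mathbb E_{x\sim P}\|x-c_x\|^2,$$
where $c_x$ is the $P$-mean of the class of $x$.

An algorithm $A$ is *risk-minimizing* if $A(S)$ always minimizes $R(\hat S,\cdot)$. It may break ties and place unseen points arbitrarily. For finite $X$, we call it *ordered* if it returns the first minimizer in a fixed list of the $k$-clusterings.

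As in [1], $d_P(\mathcal C,\mathcal D)$ is the probability that two independent draws from $P$ are together in exactly one of $\mathcal C$ and $\mathcal D$.

**Definition 1 ($r$-Instability).** Let $S$ be a sample of size $m$, and obtain $S'$ by redrawing $r$ of its $m$ draws independently from $P$. Put
$$\operatorname{Instability}_r(A,P,m)=\mathbb E\,d_P(A(S),A(S')).$$
For $r=m$ this is the instability of [1], and we omit the subscript.

Given the common points, the two outputs are independent and identically distributed. If two points of $X$ are together with conditional probability $\theta$, the outputs disagree about them with probability $2\theta(1-\theta)$. This observation and the triangle inequality give
$$\operatorname{Instability}_r\le\tfrac12,\qquad \operatorname{Instability}_r\le r\cdot\operatorname{Instability}_1. \tag{1}$$

An event holds *with high probability* (w.h.p.) if its probability tends to one as $m\to\infty$, with all other parameters fixed.

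## 3 Stability under Small Changes of the Sample

Our main result says that a constant $r$ can come arbitrarily close to the first bound in (1).

**Theorem 2.** *For every $\epsilon>0$ there are integers $r,m_0$ and a countably supported distribution $P$ on Hilbert space, with $\mathbb Ee^{a\|x\|}<\infty$ for all $a$, such that every risk-minimizing 2-means algorithm $A$ satisfies*
$$\operatorname{Instability}_r(A,P,m)\ge\tfrac12-\epsilon\qquad\text{for all }m\ge m_0 .$$

By (1), the effect of redrawing a *single* point stays bounded away from zero as the sample grows. On a finite support this effect eventually disappears. The next theorem determines how long that can take.

**Theorem 3.**

*(a) For every $\epsilon>0$ there are $r,m_0,C$ with the following property. For every $M\ge m_0$ there is a distribution $P_M$ on at most $C\log M$ points, with a unique optimal 2-clustering, such that every risk-minimizing 2-means algorithm satisfies*
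$$\operatorname{Instability}_r(A,P_M,m)\ge\tfrac12-\epsilon\qquad\text{for all }m_0\le m\le M .$$

*(b) There is an absolute constant $C$ such that, for every distribution $P$ on $n$ points and every ordered risk-minimizing $k$-means algorithm,*
$$\operatorname{Instability}_r(A,P,m)\le C\,r\,k^{2n}\sqrt{n/m}.$$

The distributions in part (a) are stable in the limit, by [1]. Nevertheless, they are almost maximally unstable up to a sample size exponential in their number of points.

The last theorem concerns two independent samples.

**Theorem 4.** *There are constants $c,C,m_0>0$ with the following property. For every $M\ge m_0$ there is a distribution $P_M$ on at most $C\log M$ points, with a unique optimal 2-clustering, such that every risk-minimizing 2-means algorithm satisfies*
$$\operatorname{Instability}(A,P_M,m)\ge\operatorname{Instability}(A,P_M,m')+c$$
*for all odd $m$ and all even $m'$ in $[m_0,M]$.*

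Consequently, any predictor of instability that changes by $o(1)$ between consecutive sample sizes has an error bounded away from zero on these examples. This includes the predictor obtained by replacing the frequency vector with its Gaussian approximation. It also includes the one obtained by making the sample size Poisson.

## 4 Proof Outline

We begin with the construction. The support consists of *pairs* $\{x_p^+,x_p^-\}$. Pair $p$ has mass $\mu_p$, divided equally between its two points, and a *stiffness* $\gamma_p>0$. We write $\rho_p=\gamma_p\mu_p$.

The parameters are integers $h\ge2$ and $s,q\ge1$, and a number $0<\rho\le1/(16h)$ whose reciprocal is an integer. Put $\Gamma=256hs$ and $\omega=\rho/\Gamma$.

An *$(\omega',\Gamma')$-ladder* is a family of pairs arranged in levels $j=1,2,\dots$. Level $j$ has $2sj$ pairs, each with
$$\mu_p=\omega'\,4^{1-j^2},\qquad \gamma_p=\Gamma'\,8^{\lceil\log_2j\rceil}.$$
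Summing over a ladder gives
$$\sum\mu_p\le3s\omega',\qquad\sum\frac1{\gamma_p}\le\frac{4s}{\Gamma'},\qquad\sum\rho_p\le3s\Gamma'\omega'. \tag{2}$$

Our distribution has three kinds of pairs.

- There are two *balancing ladders*: an $(\omega,\Gamma)$-ladder $B'$ and an $(\omega,2\Gamma)$-ladder $B''$.
- There are *residue ladders* $R_1,\dots,R_{h-1}$, each an $(\omega/q^2,q^2\Gamma)$-ladder.
- There are $h$ *heavy* pairs $0,\dots,h-1$. They share the remaining mass equally and have $\rho_p=1$.

Pairs in ladders are called *light*. By (2), their total mass $\lambda$ is at most $\rho/32$. Each light pair has $\rho_p\le2\rho$.

We specify the points through their Gram form. For a finitely supported vector $u=(u_p^\pm)$, put $v_p=u_p^++u_p^-$ and
$$D(u)=\sum_p\gamma_p\left[(u_p^+)^2+(u_p^-)^2-u_p^+u_p^-\right],$$
$$L_0=\sum_{p\text{ light}}(\rho_p-1)v_p,\qquad L_i=v_i-v_0+q\sum_{p\in R_i}v_p\quad(1\le i<h).$$
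We require
$$\Big\|\sum_xu_xx\Big\|^2=D(u)-4L_0^2-\frac1{24}\sum_{i\ge1}L_i^2 . \tag{3}$$

The *reduced* construction omits the residue ladders and the forms $L_i$ with $i\ge1$. Observation 5 and Lemmas 6–10 and 12 apply to both constructions.

We describe a 2-clustering by a *labeling* $y:X\to\{\pm1\}$, normalized by $y(x_0^+)=1$, and write $z_p=y(x_p^+)$. A pair is *split* if its two labels differ, and *joined* otherwise. A labeling is *optimal* if it minimizes the empirical risk.

**Step 1:** We compute the empirical risk exactly (Lemma 7). For the relevant labelings, $m^2$ times the risk is a common term, plus a positive definite quadratic form, plus a controlled error. The variables of the form are the difference $t$ of the cluster sizes and $L_0,\dots,L_{h-1}$. All heavy pairs must be split (Lemma 8).

**Step 2:** The signs in a ladder can be chosen to produce any target of the right parity in a range of order $\sqrt m$ (Lemmas 9 and 10). The balancing ladders can therefore make $t$ and $L_0$ bounded, whatever the heavy signs are. This cancels the Gaussian preference among the heavy signs.

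**Step 3:** A residue ladder can cancel $z_i\delta_i-\delta_0$ only up to a remainder modulo $2q$, where $\delta_p$ is the difference of the two counts in pair $p$. The resulting cost is of order $q^2$, while our bound on the error does not depend on $q$. So the remainders decide the heavy signs (Lemma 11). Boundedly many new points randomize the remainders.

**Step 4:** We truncate the support (Lemma 12) and prove the upper bound (Lemma 13). For Theorem 4, we use the fact that $t=0$ is possible only for even $m$. It creates exact ties, which a tiny perturbation breaks in a fixed direction (Lemma 14).

## 5 The Technical Lemmas

Let $m_x$ be the number of occurrences of $x$ in the sample, and let $m_p^\pm$ be the two counts in pair $p$. Put
$$\sigma_p=m_p^++m_p^-,\qquad\delta_p=m_p^+-m_p^-,\qquad\xi_p=\sigma_p-m\mu_p .$$
For a labeling $y$, put
$$Y_p=y(x_p^+)m_p^++y(x_p^-)m_p^-,\qquad t=\sum_pY_p,\qquad\tau=\frac tm,\qquad u_x=(y(x)-\tau)m_x .$$
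We evaluate $v_p$ and the forms $L_i$ at this $u$. Then $v_p=Y_p-\tau\sigma_p$ and $\sum_pv_p=0$. Consequently $L_0=\sum_p\rho_pv_p$, with the sum over all pairs.

**Observation 5 (Gain Formula).** *Define*
$$F(y)=\frac{\|\sum_xu_xx\|^2}{1-\tau^2},$$
*with $F(y)=0$ if $|\tau|=1$. The empirical risk of $y$ equals the variance of $\hat S$ minus $F(y)/m^2$.*

*Proof.* Suppose the clusters have sizes $a,b$ and means $c,c'$. Then $\sum u_xx=(2ab/m)(c-c')$ and $1-\tau^2=4ab/m^2$. So $F/m^2=ab\|c-c'\|^2/m^2$, which is the between-cluster variance. □

**Lemma 6 (The Points Exist).** *There are distinct points in Hilbert space satisfying (3). They satisfy $\mathbb Ee^{a\|x\|}<\infty$ for all $a$.*

*Proof.* For any finitely supported $u$,
$$D(u)=\tfrac14\sum_p\gamma_pv_p^2+\tfrac34\sum_p\gamma_p(u_p^+-u_p^-)^2 .$$
Heavy pairs have $\gamma_p\ge h$. By the Cauchy–Schwarz inequality and (2),
$$L_0^2\le\frac{4s(h+1)}{\Gamma}\sum_p\gamma_pv_p^2\le\frac1{32}\sum_p\gamma_pv_p^2,$$
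$$\sum_{i\ge1}L_i^2\le(h-1)\Big(\frac2h+\frac{4s}\Gamma\Big)\sum_p\gamma_pv_p^2\le3\sum_p\gamma_pv_p^2 .$$
Hence the right side of (3) is at least $\frac34\sum\gamma_p(u_p^+-u_p^-)^2$. It is therefore a Gram form, and it gives distinct points a positive distance.

A point on level $j$ has norm at most $\sqrt{\gamma_p}=O(j^{3/2})$, and that level has mass $O(j4^{-j^2})$. This proves the moment claim. □

The next lemma uses two quantities that depend only on the sample:
$$V=\sum_p\gamma_p\left[(m_p^+)^2+(m_p^-)^2+m_p^+m_p^-\right],\qquad N=\frac1m\sum_p\gamma_p(\xi_p^2+\delta_p^2).$$
Pair $p$ contributes at most $2\rho_p$ to $\mathbb EN$. By (2), $\mathbb EN$ has a bound that depends on neither $m$ nor $q$.

Since $\sum\rho_p<\infty$, dominated convergence also gives
$$\sum_{p,\pm}\gamma_p\left|\frac{m_p^\pm}m-\frac{\mu_p}2\right|\longrightarrow0\quad\text{in probability.} \tag{4}$$

**Lemma 7 (Deficit Formula).** *For $|\tau|<1$, let $\Delta(y)=(1-\tau^2)(V-F(y))$. Then*
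$$\Delta(y)=\Lambda t^2+2tL_0+4L_0^2+\frac1{24}\sum_{i\ge1}L_i^2+E, \tag{5}$$
*where $\Lambda$ depends only on the sample and lies in $[3/4,2]$ w.h.p. If all pairs are split, then $|E|\le2N|t|$. If $t=0$, then $E=2\sum_{p\text{ joined}}\gamma_pm_p^+m_p^-$. If $\Lambda\ge3/4$ and $|\tau|\le1/14$, then*
$$\Delta(y)\ge\frac{t^2}2-2N|t|+\frac1{24}\sum_{i\ge1}L_i^2+\sum_{p\text{ joined}}\gamma_pm_p^+m_p^- . \tag{6}$$

*Proof.* Consider one pair, with counts $a=m_p^+$, $b=m_p^-$ and sign $z=z_p$. Its contribution to $(1-\tau^2)V-D(u)$, divided by $\gamma_p$, is
$$2z\tau(a^2-b^2)-2\tau^2(a^2+b^2)=2\tau\sigma_pv_p+4\tau^2ab$$
if the pair is split. If it is joined, the contribution is
$$(2z\tau-2\tau^2)(a^2+b^2)+(2-2z\tau)ab=2\tau\sigma_pv_p+4\tau^2ab+(2-6z\tau)ab .$$
Substituting $\sigma_p=m\mu_p+\xi_p$ gives
$$2\tau\sum_p\gamma_p\sigma_pv_p=2tL_0+2\tau\sum_p\gamma_p\xi_p(Y_p-\tau\sigma_p).$$
This proves (5), with
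$$\Lambda=\frac1{m^2}\sum_p\gamma_p(4m_p^+m_p^--2\xi_p\sigma_p),$$
$$E=2\tau\sum_p\gamma_p\xi_pY_p+\sum_{p\text{ joined}}\gamma_pm_p^+m_p^-(2-6z_p\tau).$$
By (4), $\Lambda$ converges in probability to $\sum\rho_p\mu_p\in[1-\lambda,1]$.

For a split pair, $|\xi_pY_p|=|\xi_p\delta_p|\le\xi_p^2+\delta_p^2$. Both statements about $E$ follow.

For a joined pair, we claim that
$$|\xi_pY_p|=|\xi_p|\sigma_p\le\xi_p^2+\delta_p^2+4ab .$$
This is clear if $\sigma_p\le|\xi_p|$. Otherwise $|\xi_p|\le2\max(a,b)$, and the claim follows from $\sigma_p=|\delta_p|+2\min(a,b)$. Therefore
$$E\ge-2N|t|+(2-14|\tau|)\sum_{p\text{ joined}}\gamma_pm_p^+m_p^- .$$
Together with $2tL_0+4L_0^2\ge-t^2/4$, this gives (6). □

**Lemma 8 (Pairs Are Split).** *W.h.p., every optimal labeling splits all heavy pairs and has $|\tau|\le1/14$. For each fixed light pair, w.h.p. every optimal labeling splits that pair as well.*

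*Proof.* Consider the labeling that splits every pair with $z_p=1$. We have $\mathbb E\sum|\delta_p|\le\sqrt m\sum\sqrt{\mu_p}=O(\sqrt m)$. So $t$ and all the $L_i$ are $O(\sqrt m)$ in probability for this labeling. By (5), optimal labelings satisfy
$$V-F\le O(m)\quad\text{in probability.} \tag{7}$$

By (4), $V/m^2\ge\frac34(1-\lambda)-o(1)$. In particular, w.h.p. both clusters of an optimal labeling contain sample points.

Let $y$ have two such clusters, and suppose it joins a heavy pair. Write $m_C$ for the count vector restricted to a set $C$, and $|C|$ for its total. Expanding the quadratic form gives
$$F(y)\le\frac{D(u)}{1-\tau^2}=m\sum_{C}\frac{D(m_C)}{|C|}-D(m_X),$$
where the sum is over the two clusters.

We estimate these terms using (4), uniformly in $y$.

- The light part of $D(m_C)/|C|$ is at most the largest light value of $\gamma_pm_p^\pm$. This is at most $m(\rho+o(1))$.
- If $C$ contains $a\ge1$ heavy support points, including $j$ whole pairs, its heavy part is at most $\frac m2(1-j/a)+o(m)$. For some cluster, $j/a\ge1/(2h)$.
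- Finally, $D(m_X)\ge m^2(\frac14(1-\lambda)-o(1))$.

Combining these estimates gives
$$V-F(y)\ge m^2\Big(\frac1{4h}-\lambda-2\rho-o(1)\Big).$$
The constant is positive, so (7) excludes $y$.

If all heavy pairs are split, then $|\tau|\le\lambda+o(1)\le1/14$. If a fixed light pair $p$ is joined, (6) gives $\Delta\ge\gamma_pm_p^+m_p^--2N^2$. This is of order $m^2$, and again contradicts (7). □

The next lemma is an integer version of Lueker's theorem on random subset sums [11]. The first half of its proof adapts his argument.

**Lemma 9 (Signed Sums).** *There are absolute constants $c_1,c_2,C_1>0$ with the following property. Let $b\ge2$ and $0<\zeta\le1$. Let $\delta_1,\dots,\delta_{2\ell}$ be independent, each the difference of two independent Poisson variables of mean $b^2/2$. With probability at least $1-C_1\zeta^{-2}e^{-c_2\ell}$, every integer $w$ satisfying*
$$|w|\le c_1\ell b,\qquad w\equiv\sum_i\delta_i\pmod2$$
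*is within $\zeta b$ of a sum $\sum_i\pm\delta_i$.*

*Proof.* There is an absolute $c_0\in(0,1)$ such that $\Pr[\delta_i=j]\ge c_0/b$ for all integers $|j|\le2b$. This follows from the local central limit theorem for large $b$, and from positivity for bounded $b$.

Let $I$ be the set of integers in $[-b,b]$, so that $b\le|I|\le3b$. Put $g=\lfloor\zeta b/4\rfloor$ and define
$$A_0=\{-g,\dots,g\},\qquad A_i=I\cap\big(A_{i-1}\cup(A_{i-1}+\delta_i)\big),\qquad a_i=|A_i|/|I| .$$
We have $a_{i-1}\le a_i\le2a_{i-1}$. Conditionally on the past, the expected increment is at least $c_0a_{i-1}(1-a_{i-1})$. Since
$$\frac1{a_{i-1}}-\frac1{a_i}\ge\frac{a_i-a_{i-1}}{2a_{i-1}^2},$$
it follows that $\mathbb E(1/a_i-1)\le(1-c_0/2)\,\mathbb E(1/a_{i-1}-1)$. By Markov's inequality,
$$\Pr\big[|I\setminus A_\ell|>g\big]\le\Big(\frac{|I|}{g+1}\Big)^2e^{-c_0\ell/2}\le144\,\zeta^{-2}e^{-c_0\ell/2}.$$
Outside this event, every element of $I$ is within $2g$ of a subset sum of $\delta_1,\dots,\delta_\ell$. Put $\Sigma=\sum_{i\le\ell}\delta_i$. Then every element of $2I-\Sigma$ is within $4g\le\zeta b$ of a signed sum of these variables.

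Take $c_1=c_0/16$, and call $\delta_i$ *moderate* if $b/2\le|\delta_i|\le b$. Each variable is moderate with probability at least $c_0/2$. Also $\mathbb Ee^{\theta\delta_i/b}\le e^{\theta^2}$ for $|\theta|\le1$. Thus, except with probability exponentially small in $\ell$:

- $|\Sigma|$ and all the $|\delta_i|$ are at most $c_1\ell b$;
- the absolute values of the moderate variables with $i>\ell$ sum to at least $2c_1\ell b$.

Start from the residual $w+\Sigma$. Subtract the variables with $i>\ell$ one at a time, choosing each sign to move the residual toward zero, and use the moderate variables last. The residual never exceeds $2c_1\ell b$ in absolute value, and it ends in $[-b,b]$. It is then even, so it lies in $2I$. The first $\ell$ variables complete the approximation. □

For an $(\omega',\Gamma')$-ladder, put
$$b_j=2^{1-j^2}\sqrt{m\omega'},\qquad\zeta_j=8^{-2j-3},$$
and let $J$ be the first level with $\zeta_Jb_J\le1$. Levels up to $J$ are *upper*, and the others are *lower*. For large $m$ we have $J=O(\sqrt{\log m})$, and $b_j\ge2$ on all upper levels.

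The *capacity* of the ladder is $c_1sb_1$. We write $\kappa=c_1s\sqrt{m\omega}$ for the capacity of a balancing ladder. A residue ladder has capacity $\kappa/q$.

Let $\rho^{(j)}$ be the value of $\rho_p$ on level $j$ of $B'$. On $B''$ the value is $2\rho^{(j)}$. We have $\rho^{(1)}=\rho$, and $\rho^{(j)}/\rho^{(j+1)}$ is an integer not exceeding $4^{2j+1}$. Suppose the lower labels of $B'\cup B''$ are fixed and the upper labels vary. Then
$$\Big(\sum_{p\in B'\cup B''}Y_p,\ \sum_{p\in B'\cup B''}\rho_pY_p\Big) \tag{8}$$
stays in one coset of $2\mathbb Z\times2\rho^{(J)}\mathbb Z$.

**Lemma 10 (Ladders Reach Every Target).** *Fix $h$ and $\eta>0$. For all sufficiently large $s$, all $\rho$ and $q$, and all sufficiently large $m$, the following statements hold with probability at least $1-\eta$, for every choice of lower labels.*

*(a) Let $w$ be an integer with $|w|\le\kappa/(2q)$ and with the parity of $T_i=\sum_{p\in R_i}\sigma_p$. The upper pairs of $R_i$ can be split so that $\sum_{p\in R_i}Y_p=w$.*

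*(b) Let $(w,w')$ belong to the coset above, with $|w|\le\kappa/4$ and $|w'|\le\rho\kappa/4$. The upper pairs of $B'\cup B''$ can be split so that (8) equals $(w,w')$.*

*Proof.* Compare the light counts with independent Poisson variables of the same means. At a count vector with total $i$, the ratio of the two probabilities is
$$\frac{\Pr[\operatorname{Poisson}((1-\lambda)m)=m-i]}{\Pr[\operatorname{Poisson}(m)=m]}.$$
By Stirling's formula, this is at most $2$ for large $m$.

Apply Lemma 9 to every upper level, with $\ell=sj$, $b=b_j$ and $\zeta=\zeta_j$. The total failure probability is at most
$$2(h+1)\sum_{j\ge1}C_1\,64^{2j+3}e^{-c_2sj},$$
which tends to zero as $s\to\infty$. We also take $c_1s\ge1$.

The expected number of sample points on the lower levels of a ladder is $O(Jb_J^2)=m^{o(1)}$. So w.h.p. there are at most $m^{1/4}$ such points.

For (a), subtract the lower contribution from $w$, and treat the upper levels in order. At level $j<J$, round the residual to the parity of that level and apply Lemma 9. The new residual has absolute value at most
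$$\zeta_jb_j+1\le2\zeta_jb_j\le b_{j+1}/4 ,$$
so the next level can handle it. At level $J$, the residual already has the right parity. The final error is even and at most $\zeta_Jb_J\le1$, hence zero.

For (b), again subtract the lower contributions. If the residual before level $j$ is $(e,e')$, the signed sums needed from $B'$ and $B''$ are
$$e_1=2e-e'/\rho^{(j)},\qquad e_2=e'/\rho^{(j)}-e .$$
At level $1$ their absolute values are at most $3\kappa/4+O(m^{1/4})$, which is within range.

For $j<J$, approximate each of them to within $2\zeta_jb_j$, as in (a). The new residual satisfies
$$\max\big(|e|,\ |e'|/\rho^{(j+1)}\big)\le6\zeta_j8^{2j+1}b_{j+1}\le b_{j+1}/10,$$
so the next targets are again within range. At level $J$, the coset condition makes $e_1$ and $e_2$ integers of the right parities. Both are attained exactly. □

**Lemma 11 (Residues Decide the Clustering).** *Fix $h\ge2$, $\rho=1/(16h)$ and $\eta>0$. There are $s$ and $q$ such that, for all large $m$, the following holds with probability at least $1-\eta$. Every optimal labeling splits the heavy pairs and satisfies*
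$$z_i=(-1)^{T_i}\operatorname{sign}\Big(\sin\frac{\pi\delta_0}q\,\sin\frac{\pi\delta_i}q\Big),\qquad1\le i<h, \tag{9}$$
*with the convention $\operatorname{sign}0=1$.*

*Proof.* We first choose the constants. Take $s$ so large that Lemma 10 holds with failure probability $\eta/5$, and that $\rho\kappa/8\ge10\sqrt{hm}/\eta$. The second condition can be met because $\kappa$ is proportional to $\sqrt{sm}$.

Choose $N_0$ with $\Pr[N>N_0]\le\eta/5$ for all $m$ and $q$. Put
$$\Theta=24\left[(2N_0+h)^2+2N_0+h+23\right].$$
Finally, choose $q\ge3hs$ with $h(2\Theta+1)/q\le\eta/5$.

Let $Z$ be the sum of $|\delta_p|$ over the heavy pairs and the residue ladders. Then
$$\mathbb EZ\le\sqrt{hm}+3hs\sqrt m/q\le2\sqrt{hm}.$$
Each heavy $\delta_i$ becomes uniform modulo $q$ as $m\to\infty$. Moreover, $\theta_i=(\sigma_i-\sigma_0+qT_i)/m$ converges in probability to a number in $[0,3s\omega/q]$.

Hence, for large $m$, with probability at least $1-\eta$ the conclusions of Lemma 10 and of the first part of Lemma 8 hold, and
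$$\Lambda\in[\tfrac34,2],\quad N\le N_0,\quad Z\le\rho\kappa/8,\quad|\theta_i|\le1/q,\quad\min_{0\le i<h}\operatorname{dist}(\delta_i,q\mathbb Z)>\Theta .$$
We work on this event.

For a sign $z$, define
$$d_i(z)=\operatorname{dist}(z\delta_i-\delta_0+qT_i,\ 2q\mathbb Z)\in\{0,\dots,q\}.$$
The smaller of the two values corresponds to the larger value of $\cos(\pi(z\delta_i-\delta_0+qT_i)/q)$. Neither sine in (9) vanishes, so the two values differ, and the minimizer $z_i^*$ is the right side of (9). The two values are integers whose sum is at least $\operatorname{dist}(2\delta_i,2q\mathbb Z)$. Therefore
$$d_i(-z_i^*)^2-d_i(z_i^*)^2>\Theta . \tag{10}$$

For any labeling that splits the heavy pairs,
$$L_i=K_i-t\theta_i,\qquad\text{where}\quad K_i=z_i\delta_i-\delta_0+q\sum_{p\in R_i}Y_p .$$
The last sum has the parity of $T_i$, so $|K_i|\ge d_i(z_i)$.

We now build a labeling $y^*$ that splits every pair and has heavy signs $z_i^*$. Split the lower pairs arbitrarily. By Lemma 10(a), we can arrange $|K_i|=d_i(z_i^*)$, since this needs a signed sum of absolute value at most $Z/q+1$. By Lemma 10(b), we can then arrange $|t|\le1$ and $|\sum_p\rho_pY_p|\le1$, since this needs targets of absolute value at most $Z+1$.

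For this labeling, $|L_0|\le2$ and $L_i^2\le d_i(z_i^*)^2+3$. So (5) gives, for large $m$,
$$V-F(y^*)\le\frac1{24}\sum_id_i(z_i^*)^2+2N_0+h+23 . \tag{11}$$

Let $y$ be optimal. From $|L_i|\ge d_i(z_i)-|t|/q$ we get $L_i^2\ge d_i(z_i)^2-2|t|$. By (6),
$$\Delta(y)\ge\frac1{24}\sum_id_i(z_i)^2+\frac{t^2}2-(2N_0+h)|t|\ge\frac1{24}\sum_id_i(z_i)^2-(2N_0+h)^2 .$$
If some $z_i\ne z_i^*$, then (10) makes this larger than the positive right side of (11). In that case $V-F(y)\ge\Delta(y)>V-F(y^*)$, a contradiction. □

*Proof of Theorem 2.* Use the distribution of Lemma 11. Formula (9) depends only on
$$W(S)=\big((\delta_i\bmod2q)_{0\le i<h},\ (T_i\bmod2)_{1\le i<h}\big).$$
As points are added, $W$ performs a random walk on a finite abelian group. Every standard generator has positive probability, and so does the zero step. Hence there is an $r$ such that the sum of $r$ steps is within $\eta$ of uniform in total variation.

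Condition on the points common to $S$ and $S'$. The pair $(W(S),W(S'))$ is then within $2\eta$ of two independent uniform elements. For uniform $W$, the signs in (9) are independent and fair.

By Lemma 11, the two outputs therefore disagree about any two points from different heavy pairs with probability at least $\frac12-4\eta$. Two draws from $P$ lie in different heavy pairs with probability $(1-\lambda)^2(1-1/h)\ge1-2/h$. Take $h$ large and $\eta$ small. □

For a function $\phi:X\to\mathbb R$, let
$$F_\phi(y)=\frac{\big(\sum_xu_x\phi(x)\big)^2}{1-\tau^2},$$
with $F_\phi=0$ when $|\tau|=1$.

Let $X_M$ consist of the heavy pairs and the first $j$ levels of all ladders, where $j$ is least with $P(X\setminus X_M)\le M^{-2}$. Then $j=O(\sqrt{\log M})$, so $|X_M|=O(\log M)$. Let $P_M$ be $P$ conditioned on $X_M$.

**Lemma 12 (Finite Support).** *Given functions $\phi_1,\dots,\phi_l$, there is a Euclidean embedding of $X_M$ with two properties. First, $P_M$ has a unique optimal 2-clustering. Second, on every sample of size at most $M$, every optimal labeling maximizes $(F,F_{\phi_1},\dots,F_{\phi_l})$ lexicographically.*

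*Proof.* Compute the vectors $u/\sqrt{1-\tau^2}$ with the weights of $P_M$ in place of the counts. For distinct nontrivial clusterings these vectors are nonzero and are distinct even up to sign. Thus any $\phi_{l+1}$ outside finitely many hyperplanes gives all clusterings different population values of $F_{\phi_{l+1}}$.

Embed $x$ as $(x,\beta\phi_1(x),\dots,\beta^{l+1}\phi_{l+1}(x))$. The gain becomes $F+\sum_i\beta^{2i}F_{\phi_i}$. Only finitely many samples and labelings are involved, so any sufficiently small $\beta>0$ works. □

For $m\le M$, replacing $P$ by $P_M$ changes an instability by at most $(2m+2)/M^2\le4/M$. Indeed, its definition uses at most $2m+2$ draws. Theorem 2 and Lemma 12 with $l=0$ now give Theorem 3(a).

**Lemma 13 (Few Switches).** *Theorem 3(b) holds.*

*Proof.* Let the support have weights $w_1,\dots,w_n$. Suppose the old point is $a$ and its replacement is $b\ne a$. Among the $m-1$ common points, condition on the counts of all other support points. Let $B$ be the number of common points equal to $a$ or $b$.

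The two samples are now consecutive lattice points on a segment along which only the counts of $a$ and $b$ vary. In the interior of the segment, each empirical risk is a ratio of polynomials of degrees at most $3$ and $2$, with a positive denominator. So the comparison of two risks is the sign of a polynomial of degree at most $5$. This sign changes across at most $10$ unit steps. Counting the two end steps as well, the output changes across at most $5k^{2n}$ steps.

The position of our step is binomial with parameters $B$ and $\theta=w_a/(w_a+w_b)$. Each position has probability $O\big(((B+1)\theta(1-\theta))^{-1/2}\big)$. Moreover, $\mathbb E(B+1)^{-1}\le1/(m(w_a+w_b))$. Hence
$$\operatorname{Instability}_1\le O\Big(\frac{k^{2n}}{\sqrt m}\Big)\sum_{a,b}\sqrt{w_aw_b(w_a+w_b)}=O\big(k^{2n}\sqrt{n/m}\big).$$
Now apply (1). □

For Theorem 4 we use the reduced construction with $h=2$. Let $\phi_0$ be the indicator of $x_0^+$, and let
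$$\phi_p=\mathbf 1_{x_p^+}-\mathbf 1_{x_p^-}\quad(p\ne0),\qquad\psi=\mathbf 1_{x_0^+}-\mathbf 1_{x_0^-}+\phi_1 .$$
Enumerate the pairs as $0,1,2,\dots$. A labeling is a *finalist* if it maximizes $(F,F_{\phi_0},F_{\phi_1},\dots)$ lexicographically. Only finitely many of these entries can be nonzero on a given sample. A finalist is *preferred* if it maximizes $F_\psi$ among the finalists.

**Lemma 14 (Parity).** *There are $s$, $\rho$ and $c>0$ with the following property. Put $I_0=\frac12(1-\sum_p\mu_p^2)$. Uniformly over algorithms that return preferred labelings, the instability is $I_0+o(1)$ for odd $m$, and at most $I_0-c+o(1)$ for even $m$.*

*Proof.* Let $\theta_{xx'}$ be the probability that the output puts $x$ and $x'$ together. The instability equals
$$\sum_{x,x'}P(x)P(x')\,2\theta_{xx'}(1-\theta_{xx'}). \tag{12}$$
By dominated convergence, it suffices to study each term separately. By Lemma 8, the terms with $x,x'$ in the same pair tend to zero.

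Exchanging the two points of a pair $p\ne0$ preserves $P$, the form (3), and every criterion that defines the finalists. It therefore maps the finalists of a sample to those of the exchanged sample.

Also,
$$F_{\phi_0}=(m_0^+)^2\,\frac{1-\tau}{1+\tau}.$$
So w.h.p. all finalists have the same $\tau$.

*Odd $m$.* Here $\tau\ne0$. Fix $p\ne0$. W.h.p. every finalist splits $p$, and $\delta_p\ne0$. The value
$$F_{\phi_p}=\frac{(z_p\sigma_p-\tau\delta_p)^2}{1-\tau^2}$$
then determines $z_p$, so all finalists agree on this sign. Exchanging the points of $p$ reverses $z_p$ and preserves the other signs. Hence $\theta_{xx'}\to1/2$ whenever $x$ and $x'$ lie in different pairs, and (12) tends to $I_0$.

*Even $m$.* We first find an event whose probability is bounded away from zero. Choose $s$ so that Lemma 10 fails with probability at most $1/10$. Then choose $\rho$ with $18s\rho\le10^{-3}$. By (2) and the inequalities of Markov and Chebyshev, the following three conditions hold together with probability at least $1/2$:

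- the conclusion of Lemma 10(b) holds;
- the light pairs contribute at most $1/8$ to $N$;
- the number of light sample points is within $\sqrt m/10$ of $\lambda m$.

Fix $0<\alpha\le1/100$ with $4\alpha\sqrt m\le\rho\kappa/4$. Given the light counts, the heavy counts are multinomial with four equal probabilities. By the central limit theorem, with probability bounded away from zero we also have
$$|\delta_0|,\ |\delta_1|,\ |\sigma_0-\sigma_1|\le\alpha\sqrt m .$$
The heavy pairs then contribute at most $1/8$ to $N$, so $N\le1/4$. We work on this event, intersected with the high-probability events above.

Since $m$ is even, Lemma 10(b) gives a labeling that splits every pair and has $t=0$ and $|L_0|\le\rho$. For this labeling, $V-F\le4\rho^2<1$. By (6), an optimal labeling with $|t|\ge2$ would have $\Delta\ge1$. So every optimal labeling has $t=0$, and then (5) gives $|L_0|\le\rho$.

Take a finalist, reverse $z_1$, and keep its lower labels. This changes both $\sum Y_p$ and $\sum\rho_pY_p$ by $-2z_1\delta_1$. That number belongs to $2\mathbb Z\subseteq2\rho^{(J)}\mathbb Z$. By Lemma 10(b), we can restore both sums exactly while splitting every upper pair.

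The new labeling has $t=0$, the same $L_0$, and no additional joined pair. By Lemma 7 it is optimal. It has the same $F_{\phi_0}$. None of the other $F_{\phi_p}$ has decreased, because at $\tau=0$ this quantity is $\sigma_p^2$ for a split pair and $\delta_p^2$ for a joined pair. So the new labeling is also a finalist.

We have shown that, with probability bounded away from zero, both values of $z_1$ occur among the finalists. For a finalist,
$$F_\psi=\frac{\big(\sigma_0+z_1\sigma_1-\tau(\delta_0+\delta_1)\big)^2}{1-\tau^2}.$$
So w.h.p. a preferred labeling takes $z_1=1$ whenever that choice is available. By the exchange symmetry, the events that only $z_1=1$ occurs and that only $z_1=-1$ occurs have the same probability, up to $o(1)$.

Thus $\Pr[z_1=1]\ge\frac12+c'$ for some $c'>0$ and all large even $m$. The term of (12) for $x_0^+,x_1^+$ is then bounded away from its maximum. □

*Proof of Theorem 4.* Apply Lemma 12 to the distribution of Lemma 14. Use the functions $\phi_p$ of the pairs in $X_M$, in order, followed by $\psi$. Every risk-minimizing algorithm for the resulting points returns preferred labelings on samples of size at most $M$. The theorem follows from Lemma 14 and the bound $4/M\le4/m_0$, once $m_0$ is large. □

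## 6 Conclusions and Discussion

The tie between two $k$-means optima with equal loss functions appears in [1] as a technical case of the proof. We have shown that many such optima together can turn $k$-means into an arithmetic problem. Light points rearrange themselves to cancel the Gaussian fluctuations of heavy points. The remainder that they cannot cancel determines how almost all of the data is clustered.

Three consequences follow. Stability of the loss function under small changes of the sample gives no general guarantee for the partition. Two samples that overlap almost completely can be as unstable as two independent samples. Finally, a formula that predicts instability for all finite distributions at subexponential sample sizes must be able to distinguish $m$ from $m+1$.

The examples are specially designed, and we do not claim that typical data behave this way. The constant $r$ is large, and the constant $c$ in Theorem 4 is small. The distribution in Theorem 2 is unbounded and infinite-dimensional, and the finite examples have dimension growing like $\log M$. They therefore do not conflict with the theorems of [13].

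The main remaining question is whether the effect of a single point can stay bounded away from zero for fixed $k$ in a *fixed* dimension, or for a fixed bounded distribution on Hilbert space. It would also be interesting to know whether, with more clusters, instability can follow an arbitrary prescribed pattern in $m$.
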